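\documentclass[11pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Non-Monetary Content Exchange in Arbitrarily Large Broadcast Networks with Rare Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study selfish nodes that exchange content by local broadcast, where each node hears only its neighbors and transmissions occasionally fail. A node cannot punish one neighbor without hurting the others, who cannot check its reasons. We give a protocol without money that confines every punishment to a bounded distance and time. Suppose that each node gains from its neighbors' packets more than it spends on its own, by a fixed margin, and that every neighbor provides at least a fixed share of this gain. If nodes are patient and the error probability $\epsilon$ is small, the protocol is a strict equilibrium after every history, on every graph, and it loses an $O(\epsilon)$ fraction of the scheduled throughput. No threshold or constant depends on the size of the network. The model has simultaneous rounds, free control packets, and independent errors whose outcomes are known at both ends of a link.

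We also show that it matters whether links are useful in both directions. Let each node have $d$ useful neighbors, and let $g$ be the ratio of the cost of a packet to its value. With two-way links, nearly full exchange is an equilibrium for every $g<d$. With one-way links, large girth and any fixed positive outage probability, the threshold falls to $\sqrt d$. Above it, every equilibrium has vanishing throughput. Below it, patient nodes with rare outages attain nearly full throughput in approximate equilibrium.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Nearby wireless devices can save power and spectrum by exchanging content directly. Hou, Liu, and Sprintson \cite{HLS} identified the main obstacle when these devices are selfish. A transmission serves every node in range, so an exchange cannot be split into bilateral trades. They designed a protocol that uses neither money nor infrastructure. For two files and identical nodes, its price of anarchy is at most $1+g/w$, where $g$ is the transmission cost and $w$ is the waiting cost. In their model, as in later work on selfish data exchange \cite{HHS,HTSS}, every node hears every transmission.

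Much of the appeal of direct exchange lies in spatial reuse, and hence in large networks where each node hears only a few others. There the obstacle is more serious. To punish a neighbor, a node has to stop serving all of its neighbors, and most of them did not see the offense. If they retaliate, the punishment spreads. If they accept an explanation, any node can stop transmitting and invent one. In a large network some transmission fails in almost every round, so this dilemma cannot be left off the equilibrium path. We ask whether exchange without money can survive as the network grows while the error probability and the patience of nodes stay fixed.

Existing studies do not answer this question. Reciprocity between two nodes can be made tolerant of errors \cite{JS}, but it needs punishments that can be aimed. Contagious punishments sustain cooperation with local information \cite{Kandori,Ellison,Wolitzky}, and Ellison \cite{Ellison} shows that they can tolerate noise that is small for the given population. Folk theorems on networks \cite{Laclau,Folk25} fix the network before choosing the discount factor. The closest work is by Nava and Piccione \cite{NP}, whose players take one action toward all neighbors and cannot communicate. They obtain efficient equilibriums that do not depend on beliefs. Their stronger results, which include the return to cooperation, need acyclic networks or undiscounted payoffs. Cho \cite{Cho} obtains a return to cooperation by allowing local communication. Both consider games without errors. We know of no earlier equilibrium for this setting that tolerates a fixed error probability on all graphs of bounded degree.

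In this paper, we construct such an equilibrium, for nodes that gain from full exchange and value each of their neighbors. It is strict, and it remains optimal for a node that is shown the entire network and its history. A node needs to know only its neighbors and one integer parameter. For the file exchange model of \cite{HLS}, network coding makes every link useful in both directions. We then obtain a price of anarchy of $1+O(\epsilon)$, relative to a fixed schedule, whenever degrees and the ratios $g/w$ are bounded.

We next consider links that carry useful data in one direction only. Without errors, the direction makes no difference to the largest sustainable cost. With errors, on networks of large girth, it lowers that cost from $d$ to $\sqrt d$. The impossibility holds for all strategies and arbitrarily long control packets. The matching construction is an approximate equilibrium whose slack vanishes as the girth grows.

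Several of our tools are borrowed. Restarting a punishment after each offense is due to Abreu \cite{Abreu}, and making an offender contribute more than its victims is a form of contrition, as in \cite{JS}. Checking a distributed state link by link comes from self-stabilization \cite{APV}. Our treatment of errors follows Toom \cite{Toom} and disagreement percolation \cite{BM}. The impossibility proof uses the fact that few independent inputs can be influential \cite{FLP,AS}, and the matching construction uses indifference as in \cite{EV}.

Section \ref{section:model} gives the model and the protocol, and Section \ref{section:twoway} proves that the protocol is an equilibrium. Section \ref{section:poa} applies it to coded file exchange. Section \ref{section:oneway} treats one-way links. Section \ref{section:implementation} discusses implementation and the limits of the model, and Section \ref{section:conclusion} concludes.

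\section{System Model and Protocol Overview}
\label{section:model}

The nodes form a finite undirected graph without isolated nodes, and $N(i)$ is the set of neighbors of $i$. Time is divided into rounds $t=0,1,\dots$. In each round, all nodes simultaneously choose an \emph{action}. An action consists of a control packet, which may be omitted, and a number of data packets between $0$ and $H$. The same action is broadcast to all neighbors. A node hears nothing from other nodes.

Node $i$ gains $b_{ij}\ge0$ for each data packet that it receives from $j$, and pays $g_i>0$ for each data packet that it sends. As in \cite{HLS}, control packets are free. Their contents need not be true. Node $i$ maximizes the expected sum of its payoffs, where round $t$ has weight $\delta_i^t$ and $0<\delta_i<1$. A strategy may depend on the actions that the node has sent and received, on what its neighbors received from it, and on private randomness.

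In each round, each node independently suffers an \emph{error} with a fixed probability of at most $\epsilon$. Without an error, all its neighbors receive its action. With an error, they receive actions drawn from an arbitrary fixed distribution, which may depend on the node and on its action. Different neighbors may then receive different things. An \emph{outage} is the error in which no neighbor receives anything. We assume that, by the end of a round, a node knows what each neighbor received from it. This is natural when the failure is at the transmitter. For failures at a receiver, it is the assumption of reliable link-layer feedback.

\begin{example}
Suppose that every node has four neighbors, $b_{ij}=1$, and $g_i=2.5$. Full exchange benefits everyone. However, a node that stops transmitting still profits if only two neighbors retaliate. At least three must do so, and each of them also cuts off three other nodes. If there are no short cycles, these other nodes have no timely way to learn whether the offense took place.
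\end{example}

We now describe the protocol. The two ends of each link $e=\{i,j\}$ maintain three counters: an \emph{alarm} $r_e\in\{0,\dots,H\}$ and two \emph{probation counters} $\pi_{ij},\pi_{ji}\in\{0,\dots,H-4\}$. All counters start at zero.

A control packet of $i$ is a list with one entry $(r,\pi)$ for each neighbor. The \emph{level} $h$ of a list is its largest $r$. Its \emph{flag} $p$ is $1$ if some $\pi$ is positive, and is $0$ otherwise. Its \emph{quota} is
\[
\min\{H,\;H-h+4p\}.
\]
In each round, node $i$ sends the true list $\big((r_{\{i,j\}},\pi_{ij})\big)_{j\in N(i)}$ and as many data packets as the quota of this list.

We say that $i$ commits a \emph{fault} on $e=\{i,j\}$ if what $j$ receives from $i$ has no list, or has a wrong entry for $j$, or has a number of data packets different from the quota of the received list. We then call $j$ a \emph{witness}. Node $j$ does not check the other entries. Writing $z^+=\max\{z,0\}$, the counters are updated after each round as follows.
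\begin{itemize}
\item If either end commits a fault on $e$, then $r_e$ becomes $H$. Otherwise it becomes $(\ell-1)^+$, where $\ell$ is the larger level of the two lists received across $e$.
\item If $i$ commits a fault on $e$, then $\pi_{ij}$ becomes $H-4$. Otherwise it becomes $(\pi_{ij}-1)^+$.
\end{itemize}
Both ends can compute these updates. We write $h_i(t)$ and $p_i(t)$ for the level and flag of the true list of $i$ in round $t$.

\begin{example}
Suppose that node $i$ has an outage in round $0$ and nothing else goes wrong. A node at distance $m$ from $i$, where $1\le m\le H$, reaches level $H-m+1$ in round $m$. Its level then falls by one per round. In round $H+1$, every node is back at full rate. Nodes farther away notice nothing.
\end{example}

Intuitively, a node may claim any excuse, but it must attribute the excuse to a particular neighbor. That neighbor detects a lie. The other neighbors believe it and slow down by almost as much as the liar does, so that the lie is worth little. Probation deters an offense even when the neighbors were about to stop for some other reason.

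\subsection{Performance Evaluation}

Let $B_i:=\sum_{j\in N(i)}b_{ij}$.

\begin{definition}
Node $i$ has \emph{margin} $\eta\in(0,1)$ if $g_i\le(1-\eta)B_i$ and $b_{ij}\ge\eta B_i$ for every $j\in N(i)$.
\end{definition}

The first condition says that the node gains from full exchange. The second says that it values each neighbor, and implies that its degree is at most $1/\eta$.

\begin{definition}
A protocol is a \emph{strict ex post equilibrium} if the following holds for every node and every history of the whole network. If all other nodes follow the protocol from then on, the prescribed action is the node's only optimal action, even if it knows the graph and observes the past of all nodes.
\end{definition}

Such a protocol is a Nash Equilibrium. Its punishments are credible whatever the nodes believe about the topology, about each other's costs, or about events that they did not see.

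\section{Equilibriums for Two-Way Exchanges}
\label{section:twoway}

We first show that the protocol contains failures. We then compute the loss from a single deviation, first without errors and then with errors. Call a pair $(u,s)$ a \emph{disturbance} if node $u$ suffers an error or departs from the protocol in round $s$. An undisturbed node commits no fault.

\begin{lemma}\label{lemma:basic}
The following hold after every history, for every link $e=\{i,j\}$.
\begin{enumerate}[(a)]
\item If $\pi_{ij}>0$, then $r_e\ge\pi_{ij}+4$. In particular, the quota of the true list of $i$ is $H-h_i+4p_i$.
\item If $r_e>0$ in round $t$, there is a disturbance $(u,s)$ with $t-H\le s<t$ and with $u$ within distance $H$ of both $i$ and $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An alarm falls by at most one per round, because in the absence of faults both received lists contain it. A fault by $i$ sets $r_e=\pi_{ij}+4$, and in other rounds a positive $\pi_{ij}$ falls by one. This proves (a).

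For (b), we show by induction on $t$ that, if $r_e=H-k>0$ in round $t$, there is a disturbance $(u,s)$ with $t-k-1\le s<t$ and with $u$ within distance $k$ of an end of $e$. This is clear if an end of $e$ is disturbed in round $t-1$. Otherwise, there is no fault on $e$ and both received lists are true. Some link sharing an end with $e$ then has alarm $H-k+1$ in round $t-1$, and we apply the induction hypothesis to it. As $k\le H-1$, (b) follows.
\end{IEEEproof}

For the next two lemmas, fix a node $i$ with margin $\eta$. Scale its payoffs so that $B_i=1$, and write $g=g_i$ and $\delta=\delta_i$. Assume that
\begin{equation}\label{eq:Hdelta}
H\ge\frac{108}{\eta},\qquad \delta\ge1-\frac{\eta}{4H}.
\end{equation}
Take an arbitrary history, and number the next round $0$. In the \emph{obedient run}, all nodes follow the protocol from round $0$ on. The \emph{deviating run} is the same, except that $i$ takes some other action in round $0$. The \emph{loss} is the discounted payoff of $i$ in the obedient run minus that in the deviating run.

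\begin{lemma}\label{lemma:noerrors}
If no errors occur from round $0$ on, the two runs agree after round $H$, and the loss is at least $\eta H/2$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lemma:basic}, all counters are zero in both runs from round $H+1$ on. Let $L_k$ be the undiscounted loss in round $k$. We mark the deviating run by primes. Let $a$ be the number of data packets that $i$ sends when it deviates, and let
\[
x:=H-h_i(0),\qquad\theta:=\delta^H\ge1-\eta/4.
\]

After a round $k$ without disturbances, every node $v$ has
\begin{equation}\label{eq:levels}
h_v(k+1)=\Big(\max_{u\in N(v)\cup\{v\}}h_u(k)-1\Big)^+.
\end{equation}
Hence $h_v(k)\le H-k$ for $0\le k\le H$, and $h_i(k)\ge H-x-k$.

Every deviation has a witness. Indeed, either the list is missing, or some entry is wrong, or the list is true and $a$ is not its quota. Therefore $h_i'(1)=H$, and (\ref{eq:levels}) gives
\[
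h'_v(k)=H-k+1
\]
for $v\in N(i)\cup\{i\}$ and $2\le k\le H$. Also, $p'_i(k)=1$ for $1\le k\le H-4$, and $p'_i(k)\ge p_i(k)$ for all $k$. The other nodes commit no faults, so their flags are the same in both runs.

\emph{Round $0$.} The neighbors act in the same way in both runs, and the obedient $i$ sends at most $x+4$ packets. Thus
\begin{equation}\label{eq:L0}
L_0\ge ga-g(x+4).
\end{equation}

\emph{Round $1$.} The obedient $i$ sends at most $x+5$ packets, so its payoff is at least $-g(x+5)$. In the deviating run, $i$ sends $4$ packets, and a witness has level $H$ and sends at most $4$. If some neighbor $j$ is not a witness, then $a$ is the quota of the announced list, whose level is therefore at least $H-a$. Hence $h'_j(1)\ge H-a-1$, and $j$ sends at most $a+5$ packets. The weights $b_{ij}$ of such neighbors sum to at most $1-\eta$. This gives a negative lower bound on $L_1$, which also bounds $\delta L_1$:
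\begin{equation}\label{eq:L1}
\delta L_1\ge-g(x+1)-(1-\eta)a-5.
\end{equation}

\emph{Rounds $2$ to $H$.} Let $D_v(k):=h'_v(k)-h_v(k)$ and $\bar D(k):=\sum_jb_{ij}D_j(k)$. By Lemma \ref{lemma:basic}(a),
\[
L_k=\bar D(k)-gD_i(k)+4g\big(p'_i(k)-p_i(k)\big).
\]
We have $\bar D(k)\ge1$ and $D_i(2)\le x+1$. For $2\le k<H$, (\ref{eq:levels}) gives $h_i(k+1)\ge h_j(k)-1$ for every neighbor $j$, and so $D_i(k+1)\le\bar D(k)$. In words, whatever extra rest $i$ obtains, its neighbors took at least as much one round earlier. It follows that
\begin{multline}\label{eq:L2}
\sum_{k=2}^H\delta^k\big(\bar D(k)-gD_i(k)\big)\\
\ge(1-g)\theta(H-1)-g(x+1).
\end{multline}

By Lemma \ref{lemma:basic}(a), every $\pi_{ij}$ is at most $(H-x-4)^+$ in round $0$. Thus $p'_i(k)-p_i(k)=1$ whenever $\max\{2,H-x-4\}\le k\le H-4$. There are $\min\{x+1,H-5\}\ge(x-5)^+$ such rounds. As $4\theta\ge3$,
\begin{equation}\label{eq:L3}
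\sum_{k=2}^H4g\delta^k\big(p'_i(k)-p_i(k)\big)\ge3g(x-5).
\end{equation}

When we add (\ref{eq:L0})--(\ref{eq:L3}), the terms in $x$ cancel. Since $g\le1-\eta$ and $a\le H$, the loss is at least
\begin{align*}
&(1-g)\theta(H-1)-(1-\eta-g)a-21g-5\\
&\quad\ge\eta H-(1-\theta)H-27\;\ge\;\eta H/2,
\end{align*}
where the last step uses (\ref{eq:Hdelta}).
\end{IEEEproof}

With errors, the effect of a deviation need not end after $H$ rounds. The same corrupted packet may be a fault in one run and not in the other. The next lemma shows that such differences die out. Let $V$ be the largest number of nodes within distance $3H$ of a node, and assume that
\begin{equation}\label{eq:eps}
\epsilon\le\frac{\eta}{52H^2V}.
\end{equation}

\begin{lemma}\label{lemma:errors}
The expected loss is at least $\eta H/4$.
\end{lemma}
\begin{IEEEproof}
Let $q:=\epsilon HV$. Couple the two runs so that errors occur at the same nodes and rounds, and so that equal actions lead to equal receptions. A link \emph{differs} in a round if its counters are not the same in the two runs. Only links at $i$ can differ in round $1$. For $k\ge1$, a link that differs in round $k+1$ shares an end with a link, possibly itself, that differs in round $k$. In particular, if no link differs in some round $k\ge1$, the runs agree from then on.

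Suppose that some link differs in round $nH+1$, where $n\ge1$. Tracing backward gives links $e_1,\dots,e_{nH+1}$ such that $e_k$ differs in round $k$, consecutive links share an end, and $i\in e_1$. By Lemma \ref{lemma:basic}(a), a link that differs has a positive alarm in one of the runs. Apply Lemma \ref{lemma:basic}(b) to $e_{mH+1}$ in that run, for $m=1,\dots,n$. We obtain disturbances $(u_m,s_m)$ with $(m-1)H<s_m\le mH$. These are errors, since nobody deviates after round $0$. Moreover, $u_m$ is within distance $3H$ of $u_{m-1}$, where $u_0:=i$. There are at most $(HV)^n$ such sequences, and each consists of errors with probability at most $\epsilon^n$. So the probability that some link differs in round $nH+1$ is at most $q^n$.

The payoffs of $i$ in the two runs differ by at most $2H$ per round. The rounds after $H$ therefore contribute at least $-2H^2\sum_{n\ge1}q^n\ge-4qH^2$ to the expected loss.

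With probability at least $1-2q$, no node within distance $3H$ of $i$ suffers an error in rounds $0,\dots,H$. Since information travels one hop per round, the payoffs of $i$ in these rounds are then those of Lemma \ref{lemma:noerrors}. Otherwise, the loss in these rounds is at least $-2H(H+1)\ge-4H^2$. The expected loss is thus at least
\[
(1-2q)\frac{\eta H}{2}-8qH^2-4qH^2\ge\frac{\eta H}{2}-13qH^2,
\]
which is at least $\eta H/4$ by (\ref{eq:eps}).
\end{IEEEproof}

These lemmas give our main result.

\begin{theorem}\label{theorem:main}
Consider any graph in which every node has margin $\eta$. Suppose that $H$ and every $\delta_i$ satisfy (\ref{eq:Hdelta}), and that $\epsilon$ satisfies (\ref{eq:eps}). Then:
\begin{enumerate}[(i)]
\item The protocol is a strict ex post equilibrium. After any history, a deviation lowers the expected discounted payoff of node $i$, counted from that round, by at least $\eta HB_i/4$.
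\item A node that follows the protocol sends $H$ data packets in a round unless there was a disturbance within distance $H$ during the previous $H$ rounds.
\item When all nodes follow the protocol, in each round each node delivers $H$ data packets to all its neighbors with probability at least $1-2\epsilon HV$.
\end{enumerate}
Since $V\le(3H+1)\eta^{-3H}$, the value of $H$ and the thresholds on $\delta_i$ and $\epsilon$ can be chosen as functions of $\eta$ alone.
\end{theorem}
\begin{IEEEproof}
When the others follow the protocol, a node that sees everything faces a finite discounted Markov decision problem, whose state is the collection of all counters. By Lemma \ref{lemma:errors}, the value of following the protocol solves the Bellman equation at every state that a history can produce, and every other action falls short by at least $\eta HB_i/4$. This proves (i). Part (ii) is Lemma \ref{lemma:basic}. Part (iii) follows from (ii) and a union bound that includes the node's own error.
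\end{IEEEproof}

The condition on costs cannot be relaxed beyond $g_i\le B_i$. A node can secure a nonnegative payoff by staying silent. Hence, in any Nash Equilibrium, its discounted average rate is at most $HB_i/g_i$ packets per round. In particular, consider $d$-regular graphs with $b_{ij}\equiv1$, a common cost $g$, a common discount factor, and outages as the only errors. Theorem \ref{theorem:main} applies for every $g<d$. For $g>d$, each packet lowers the sum of all payoffs, so no data is sent in any Nash Equilibrium.

\section{Price of Anarchy for File Exchanges with Network Coding}
\label{section:poa}

We now return to the model of \cite{HLS} and place it on an arbitrary topology. There are several infinite files, and each node needs one of them and holds the rest. We link two nodes if they are in range and need different files. Nodes without links can neither serve nor be served, and we remove them.

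As in \cite{HLS}, a data packet is the sum of one packet from each file that the sender holds. Different nodes draw from disjoint sets of packet indices. Every data packet then gives a new packet to every neighbor, whichever file that neighbor needs.

We fix a schedule in which each node may send $H$ packets per round, and a round lasts $\tau\ge H$ units of time. Node $i$ pays $w_i>0$ per unit of waiting time. Let $u_i(n)$ and $d_i(n)$ be the expected numbers of data packets that it sends and receives in the first $n$ rounds. Instead of a discounted payoff, it now minimizes its average total cost
\[
\limsup_{n\to\infty}\frac{g_iu_i(n)+w_i\tau n}{d_i(n)}.
\]

\begin{theorem}\label{theorem:poa}
Suppose that all degrees are at most $\Delta$ and that $g_i/w_i\le\rho$ for all $i$. Let $\eta=\min\{1/\Delta,1/(2+2\rho)\}$ and $H\ge108/\eta$, and let $\epsilon$ satisfy (\ref{eq:eps}). Then the protocol is a Nash Equilibrium for the average total cost. Its price of anarchy on throughput, relative to full use of the schedule, is at most $1/(1-2\epsilon HV)$.
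\end{theorem}
\begin{IEEEproof}
The bound on throughput is Theorem \ref{theorem:main}(iii), which does not involve payoffs. Under the protocol, the counters form a finite Markov chain. So $u_i(n)/n$ and $d_i(n)/n$ have limits $\bar u\ge(1-\eta)H$ and $0<\bar d\le|N(i)|H$. The cost of $i$ is $J=(g_i\bar u+w_i\tau)/\bar d$.

Set $b_{ij}:=J$ for all $j\in N(i)$. Then $b_{ij}\ge\eta B_i$, and
\[
B_i\ge g_i(1-\eta)+w_i\ge g_i(1-\eta+1/\rho).
\]
As $\eta(1+2\rho)\le1$, we have $(1-\eta)(1-\eta+1/\rho)\ge1$. Thus $i$ has margin $\eta$. The proof of Theorem \ref{theorem:main}(i) uses only the parameters of the node in question. Hence the protocol maximizes this discounted payoff of $i$ for all $\delta$ close to one. Its long-run payoff per round is $J\bar d-g_i\bar u=w_i\tau$.

Suppose that another strategy has an average total cost below some $J'<J$. For all large $n$, its payoff in the first $n$ rounds satisfies
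\[
S_n:=Jd_i(n)-g_iu_i(n)\ge(J/J')w_i\tau n.
\]
Its discounted payoff times $1-\delta$ equals $(1-\delta)^2\sum_{n\ge1}\delta^{n-1}S_n$. As $\delta\to1$, this has limit inferior at least $(J/J')w_i\tau$, while the same quantity for the protocol tends to $w_i\tau$. This is a contradiction.
\end{IEEEproof}

Without errors, the price of anarchy is therefore one. Nodes need to agree only on $H$, and their costs remain private.

\section{Equilibriums for One-Way Exchanges}
\label{section:oneway}

When nodes lack several files, a node may be useful to a neighbor that has nothing to offer in return. We now show that this changes the answer.

In a \emph{one-way network of degree $d$}, each link is directed from a \emph{supplier} to a \emph{customer}, and each node has $d$ suppliers and $d$ customers. We set $b_{ij}=1$ if $j$ is a supplier of $i$, and $b_{ij}=0$ otherwise. The two ends of a link still hear each other. The \emph{girth} is the length of the shortest undirected cycle. Orienting $2d$-regular graphs along Euler tours gives such networks with arbitrarily large girth.

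All nodes have the same $g$ and $\delta$. Errors are outages, and occur with probability exactly $\epsilon$. Control packets come from any finite set, and nodes may know the graph. We count packets in units of $H$ and multiply discounted sums by $1-\delta$. Let $a_i(t)\in[0,1]$ be the amount that $i$ sends in round $t$, and let $y_i(t)$ be the amount that its neighbors receive. The \emph{rate} of $i$ is $R_i:=(1-\delta)\sum_t\delta^t\E a_i(t)$. Strategies form a \emph{$\gamma$-equilibrium} if no node can gain more than $\gamma$ by changing its own.

If $\epsilon=0$ and $g\le\delta d$, full exchange is a Nash Equilibrium. Each node stops forever once it sees a shortfall, and a deviator earns at most $(1-\delta)d\le d-g$. Any positive outage probability destroys most of this range.

\begin{theorem}\label{theorem:converse}
Fix $d$, $g>\sqrt d$, $\delta<1$, and $\epsilon\in(0,1)$. Consider one-way networks of degree $d$ whose girths tend to infinity, and any $\gamma_n$-equilibriums on them with $\gamma_n\to0$. Then the average rate of the nodes tends to zero.
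\end{theorem}
\begin{IEEEproof}
The idea is that a node reacts to its customers only if its suppliers offset the resulting change in its cost. When $g>\sqrt d$, this requires fluctuations to grow at every hop.

Consider a $\gamma$-equilibrium on a network of girth at least $2T+6$. Let $M:=g+d$ and $\zeta:=\gamma+M\delta^T$. The \emph{seed} of a node consists of all its private randomness and all its outage indicators. Seeds are independent, and conditioning on a set of nodes will mean conditioning on their seeds. The variable
\[
X_v:=(1-\delta)\sum_{t<T}\delta^ta_v(t)
\]
depends only on the seeds within distance $T$ of $v$.

For a customer $i$ of $j$, let $S_{ij}$ be the set of nodes within distance $T$ of $j$ whose shortest path to $j$ contains $i$. Let $C_j$ be the disjoint union of these sets over the customers of $j$. Define
\[
\sigma_{ij}^2:=\Var\,\E[X_j|S_{ij}],\qquad\sigma_j^2:=\Var\,\E[X_j|C_j].
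\]
Mean-zero functions of disjoint sets of seeds are orthogonal. Bessel's inequality, summing over the customers of $j$, gives
\begin{equation}\label{eq:bessel}
\textstyle\sum_i\sigma_{ij}^2\le\sigma_j^2.
\end{equation}

Fix a node $i$, and let $j$ range over its suppliers. Given $C_i$, the expected payoff of $i$ in the first $T$ rounds is
\[
\phi:=(1-\epsilon)\textstyle\sum_j\E[X_j|C_i]-g\,\E[X_i|C_i].
\]
For any value $z$ of the seeds in $C_i$, node $i$ has the following deviation. It ignores its real customers, simulates the nodes of $C_i$ with seeds $z$, and feeds the simulated observations to its equilibrium strategy. By the girth, the real customers cannot influence the suppliers within $T$ rounds except through $i$. So the deviation earns $\phi(z)$ in these rounds. The equilibrium condition then gives $\phi\le\E\phi+\zeta$. Since $\phi\in[-g,d]$,
\[
\Var\,\phi\le M\,\E|\phi-\E\phi|=2M\,\E(\phi-\E\phi)^+\le2M\zeta.
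\]

The nodes of $C_i$ within distance $T$ of $j$ belong to $S_{ij}$. Hence $\E[X_j|C_i]$ has standard deviation at most $\sigma_{ij}$. With $s_i:=\sum_j\sigma_{ij}$, the definition of $\phi$ yields
\[
g\sigma_i\le s_i+\sqrt{2M\zeta}.
\]
Let $\|\cdot\|$ denote the root mean square over all nodes. By the Cauchy--Schwarz inequality and (\ref{eq:bessel}), $\|s\|\le\sqrt d\,\|\sigma\|$. Therefore $(g-\sqrt d)\|\sigma\|\le\sqrt{2M\zeta}$, and
\begin{equation}\label{eq:small}
\|s\|\le\frac{\sqrt{2dM\zeta}}{g-\sqrt d}.
\end{equation}

Now fix $m\ge1$, and let $O$ be the event that $i$ has an outage in each of the first $m$ rounds. It has probability $\epsilon^m$ and is determined by the seed of $i\in S_{ij}$. By the Cauchy--Schwarz inequality,
\[
|\E[X_j|O]-\E X_j|\le\epsilon^{-m/2}\sigma_{ij}.
\]
Node $i$ can stay silent for $m$ rounds and then continue as if it had played its strategy and $O$ had occurred. All receptions are then distributed as they are in equilibrium given $O$, and $i$ pays at most $g\delta^m$ instead of $gR_i$. As this deviation gains at most $\gamma$,
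\[
gR_i\le g\delta^m+\zeta+\epsilon^{-m/2}s_i.
\]
Average over $i$ and apply (\ref{eq:small}). Along the sequence of networks we can let $T\to\infty$, so $\zeta\to0$. The average rate thus has limit superior at most $\delta^m$, for every $m$.
\end{IEEEproof}

The value $\sqrt d$ is exact for the notion of equilibrium in Theorem \ref{theorem:converse}. In the construction below, a supplier reacts to each customer with a slope $\kappa$ close to $g/d$. Fluctuations stay small when $d\kappa^2<1$, which is the same quantity as in the Kesten--Stigum bound \cite{KS}.

\begin{theorem}\label{theorem:achieve}
Fix $d$, $0<g<\sqrt d$, and $\alpha\in(0,1)$. Let $H$ be large, $\delta$ close to one, and $\epsilon$ small, in terms of $d,g,\alpha$ only. Then every one-way network of degree $d$ and girth at least $2T+6$ has a $(g+d)\delta^T$-equilibrium in which every node has rate at least $(1-\alpha)(1-\delta^T)$.
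\end{theorem}
\begin{IEEEproof}
Choose $K$ with $g/d<K<1/\sqrt d$. We may assume that $\alpha\le1-K$. Let $x:=1-\alpha/2$ and $\beta:=(1-K)\alpha/4$. Choose $s\in(0,\beta)$ so small that $\mu:=1-s^2/\beta^2$ satisfies $\mu K>g/d$. We require of $H$, $\delta$, and $\epsilon$ that
\begin{gather*}
\kappa:=\frac{g}{\delta d(1-\epsilon)^2}\le\mu K,\\
\epsilon+H^{-2}\le(1-dK^2)s^2.
\end{gather*}

Let $\langle z\rangle$ be the point of $[0,1]$ nearest to $z$. In round $0$, each node has target $x$. In round $t+1$, its target is $\langle x+\sum_if_t(y_i(t))\rangle$, where $i$ ranges over its customers and $f_t$ is chosen below. The node sends its target, rounded randomly and without bias to an adjacent multiple of $1/H$. Let $Y_t$ be the amount received from a node in round $t$ when its inputs are independent copies of $Y_{t-1}$. We choose $f_t$ inductively while maintaining
\begin{equation}\label{eq:invariant}
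\E(Y_t-x)^2\le s^2,
\end{equation}
which holds for $t=0$.

Let $\mathcal F$ be the compact convex set of functions $f$ on $\{0,1/H,\dots,1\}$ whose increments lie in $[\kappa/H,K/H]$ and which have $\E f(Y_t)=0$. For $f\in\mathcal F$, (\ref{eq:invariant}) gives $\Var f(Y_t)\le K^2s^2$ and $-K\le f\le K(\alpha/2+s)$. Hence $x+f$ takes values in $[\beta,1-\beta]$.

Let $Z$ be the sum of $d-1$ independent copies of $f(Y_t)$, and let $\psi_f(y):=\E\langle x+f(y)+Z\rangle$. By Chebyshev's inequality, $|Z|\le\beta$ with probability at least $\mu$. Thus each ratio
\[
m_y(f):=\frac{\psi_f(y+1/H)-\psi_f(y)}{f(y+1/H)-f(y)}
\]
lies in $[\mu,1]$. Map $f$ to the member of $\mathcal F$ whose increments are $\kappa/(Hm_y(f))$. This map is continuous, so it has a fixed point $f_t$ by Brouwer's theorem. At the fixed point,
\begin{equation}\label{eq:linear}
\psi_{f_t}(y)=\kappa y+\text{constant}.
\end{equation}
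Moreover, $\E(Y_{t+1}-x)^2\le\epsilon+H^{-2}+dK^2s^2\le s^2$, which completes the induction.

In the network, $y_v(t)$ is a function of the rounding and outage coins tossed in round $t-k$ by the nodes $k$ customer steps from $v$, for $0\le k\le t$. By the girth, it has the law of $Y_t$ for $t<T$. So $\E a_v(t)\ge x-s\ge1-\alpha$ for these $t$, which gives the rate.

Now let node $i$ use any strategy. Let $j$ be a supplier of $i$, and let $t<T$. The amounts $y_{i'}(t)$ of the other customers of $j$ are still independent copies of $Y_t$. When $i$ acts in round $t$, it has been influenced by these nodes only through their amounts in rounds up to $t-2$, which depend on different coins. So the $y_{i'}(t)$ are independent of $y_i(t)$, and (\ref{eq:linear}) gives
\[
\E y_j(t+1)=\kappa(1-\epsilon)^2\,\E a_i(t)+\text{constant}.
\]
Since $\delta d\kappa(1-\epsilon)^2=g$, the gain of $i$ in round $t+1$ cancels its cost in round $t$, up to a constant, for every $t<T$. The remaining terms of its payoff lie in an interval of length $(g+d)\delta^T$.
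\end{IEEEproof}

\section{Implementation Issues}
\label{section:implementation}

The protocol of Section \ref{section:model} keeps three counters per link, and its control packet has $O(\log H)$ bits per neighbor besides the neighbor's name. It needs no signatures, shared randomness, or binding promises. Control packets need not be entirely free. If sending one costs node $i$ a fixed amount of at most $g_i$, omitting it saves less than the loss $\eta HB_i/4$, and Theorem \ref{theorem:main} still gives a strict ex post equilibrium.

We have not optimized the constants, and the error probability allowed by (\ref{eq:eps}) is very small. For nodes of bounded density and fixed range in the plane, $V=O(H^2)$, so the threshold is polynomial in $\eta$. For general graphs it can be exponentially small in $1/\eta$. One should think of $\epsilon$ as the failure probability of a round after error correction.

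Our proofs use several features of the model. Nodes fix their actions at the start of a round, neighbors are known and do not change, and deviations are unilateral. Both ends of a link must agree on what crossed it, so losses that only the receiver observes are not covered.

Finally, every costly packet in our model is useful, and nodes share no secret keys. Theorem \ref{theorem:converse} relies on both assumptions. A node that could send a useless packet at exactly the cost of a useful one could punish without needing an excuse. Such a node would be indifferent about punishing, and the scheme would break down if useful packets cost more, for instance because they must first be fetched over a cellular link. Theorem \ref{theorem:main} needs no such device.

\section{Conclusions}
\label{section:conclusion}

We have shown that exchange without money scales to broadcast networks of any size, provided that nodes are patient, that they have a fixed margin, and that errors are rare and known at both ends of a link. Our protocol is a strict equilibrium after every history and confines each failure to a bounded region of space and time. With network coding, it brings the price of anarchy of the file exchange model of \cite{HLS} to $1+O(\epsilon)$, relative to the schedule, for bounded degrees and cost ratios. We have also shown that one-way links lower the largest sustainable cost from $d$ to $\sqrt d$ on networks of large girth. It remains open whether Theorem \ref{theorem:main} has an analogue without feedback, and whether the equilibriums of Theorem \ref{theorem:achieve} can be made exact.

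\begin{thebibliography}{99}
\bibitem{HLS} I-H. Hou, Y. Liu, and A. Sprintson, ``A non-monetary protocol for peer-to-peer content distribution in wireless broadcast networks with network coding,'' arXiv:1212.0286, 2012.
\bibitem{HHS} I-H. Hou, Y.-P. Hsu, and A. Sprintson, ``Truthful and non-monetary mechanism for direct data exchange,'' in \emph{Proc. Allerton}, 2013.
\bibitem{HTSS} A. Heidarzadeh, I. Tyagi, S. Shakkottai, and A. Sprintson, ``A monetary mechanism for stabilizing cooperative data exchange with selfish users,'' arXiv:1801.03865, 2018.
\bibitem{JS} J. J. Jaramillo and R. Srikant, ``DARWIN: Distributed and adaptive reputation mechanism for wireless ad-hoc networks,'' in \emph{Proc. ACM MobiCom}, 2007.
\bibitem{Kandori} M. Kandori, ``Social norms and community enforcement,'' \emph{Rev. Econ. Stud.}, vol. 59, 1992.
\bibitem{Ellison} G. Ellison, ``Cooperation in the prisoner's dilemma with anonymous random matching,'' \emph{Rev. Econ. Stud.}, vol. 61, 1994.
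\bibitem{Wolitzky} A. Wolitzky, ``Cooperation with network monitoring,'' \emph{Rev. Econ. Stud.}, vol. 80, 2013.
\bibitem{Laclau} M. Laclau, ``A folk theorem for repeated games played on a network,'' \emph{Games Econ. Behav.}, vol. 76, 2012.
\bibitem{Folk25} ``A folk theorem for indefinitely repeated network games,'' arXiv:2507.10148, 2025.
\bibitem{NP} F. Nava and M. Piccione, ``Efficiency in repeated games with local interaction and uncertain local monitoring,'' \emph{Theoretical Economics}, vol. 9, pp. 279--312, 2014.
\bibitem{Cho} M. Cho, ``Cooperation in the repeated prisoner's dilemma game with local interaction and local communication,'' \emph{Int. J. Econ. Theory}, vol. 10, 2014.
\bibitem{Abreu} D. Abreu, ``On the theory of infinitely repeated games with discounting,'' \emph{Econometrica}, vol. 56, 1988.
\bibitem{APV} B. Awerbuch, B. Patt-Shamir, and G. Varghese, ``Self-stabilization by local checking and correction,'' in \emph{Proc. IEEE FOCS}, 1991.
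\bibitem{Toom} A. L. Toom, ``Stable and attractive trajectories in multicomponent systems,'' in \emph{Multicomponent Random Systems}. Dekker, 1980.
\bibitem{BM} J. van den Berg and C. Maes, ``Disagreement percolation in the study of Markov fields,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{FLP} D. Fudenberg, D. Levine, and W. Pesendorfer, ``When are nonanonymous players negligible?'' \emph{J. Econ. Theory}, vol. 79, 1998.
\bibitem{AS} N. I. Al-Najjar and R. Smorodinsky, ``Pivotal players and the characterization of influence,'' \emph{J. Econ. Theory}, vol. 92, 2000.
\bibitem{EV} J. C. Ely and J. V\"alim\"aki, ``A robust folk theorem for the prisoner's dilemma,'' \emph{J. Econ. Theory}, vol. 102, 2002.
\bibitem{KS} H. Kesten and B. P. Stigum, ``Additional limit theorems for indecomposable multidimensional Galton--Watson processes,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\end{thebibliography}

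\end{document}
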